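# Robust Rent Division without Knowing the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Peters, Procaccia, and Zhu proposed two ways of protecting an envy-free rent division against valuation errors: the lexislack rule, which needs no model of the errors, and optimization for a given noise distribution. The two performed similarly in their experiments. We determine, up to constant factors, the worst-case cost of not knowing the noise, both for lexislack and for the best deterministic rule. Our noise is additive, symmetric, and has a density. A rule is $\alpha$-competitive if, once the noise is scaled down by $\alpha$, it does as well as an allocation tuned to the original noise.

For the probability of envy-freeness, we compete with allocations that achieve probability at least $3/4$. With $n$ agents and i.i.d. noise, lexislack has ratio $\Theta(n)$ in general, $\Theta(\log n/\log\log n)$ in the log-concave case, and $\Theta(\sqrt{\log n/\log\log n})$ in the Gaussian case. We show that the best possible ratios are $\Theta(\log n)$, $\Theta(\log\log n)$, and $\Theta(1)$. For expected envy, in contrast, no deterministic rule improves on the ratio of lexislack by more than a constant factor.

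## 1 Introduction

In rent division, $n$ roommates have to assign $n$ rooms and set prices so that nobody envies anybody else. Their reported valuations are only estimates, so it matters whether envy-freeness survives errors. Peters et al. [2022] gave two approaches to this problem. Their *lexislack* rule lexicographically maximizes the margins, or *slacks*, by which agents prefer their own rooms. Their distribution-based rules take a noise model as input, and either maximize the probability of envy-freeness (the *EF rate*) or minimize expected envy.

A platform rarely knows the right noise model. It is therefore attractive that, on Spliddit data, lexislack did about as well as the rules that were given the model. We ask how far this finding extends, and whether another rule can do better with the same information.

Consider 73 roommates who form 15 groups arranged in a circle. Two adjacent groups have 30 members each, and the others are singletons. Each agent has a different favorite room. She values the favorite rooms of the next group \$10 less than her own, and all other rooms far less. Whatever the prices, the slacks on a trip around the circle add up to \$150. Table 1 shows two ways to divide this amount.

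| | Slack of the 12 comparisons between singletons | Slack of the 960 comparisons involving a large group | EF rate |
|---|---|---|---|
| Lexislack | \$10 | \$10 | at most 11% |
| Alternative | \$5 | \$30 | at least 94% |

*Table 1: Each valuation is independently off by +\$15 or by −\$15, with probability 1/400 each, and is otherwise exact.*

Lexislack does badly here because it ignores how many comparisons a price difference protects. But the right way to favor the large groups depends on the noise. We will construct profiles on which *every* envy-free allocation fails with probability close to 1 under some i.i.d. noise, although a different allocation fails with probability close to 0.

We therefore compare rules by how much noise they tolerate. A rule that sees only the reported valuations is *$\alpha$-competitive* if it does as well under noise $Z/\alpha$ as a tuned allocation does under $Z$. This is a probabilistic counterpart of the robustness radius that motivates lexislack. Table 2 lists our results.

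| Noise | Lexislack, either objective | Best rule, EF rate | Best rule, expected envy |
|---|---|---|---|
| i.i.d. Gaussian | $\Theta\big(\sqrt{\log n/\log\log n}\big)$ | $\Theta(1)$ | $\Theta\big(\sqrt{\log n/\log\log n}\big)$ |
| i.i.d. log-concave | $\Theta(\log n/\log\log n)$ | $\Theta(\log\log n)$ | $\Theta(\log n/\log\log n)$ |
| i.i.d. | $\Theta(n)$ | $\Theta(\log n)$ | $\Theta(n)$ |
| not necessarily i.i.d. | $\Theta(n)$ | exactly $n$ | $\Theta(n)$ |

*Table 2: Competitive ratios of deterministic rules for additive, symmetric noise with a density. For the EF rate, the competing allocation must have EF rate at least 3/4.*

For the EF rate under i.i.d. noise, then, lexislack can be improved exponentially, and no further. The $O(\log n)$ guarantee assumes nothing about moments or the range of the valuations, and it loses nothing in probability. The rule that achieves it solves integer programs. A polynomial-time variant has ratio $O(\varepsilon^{-1}\log n)$ and loses a factor $1+\varepsilon$ in the failure probability. We also obtain a statement that involves no noise: every profile has an envy-free allocation whose $k$th smallest slack is within a factor $O(\log n)$ of the best envy-free value, for all $k$ at once.

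Our improvements are asymptotic, with large constants. For small households, our results support lexislack, whose ratio is at most $n$ for the EF rate and at most $2n+4$ for expected envy.

**Related Work**

Envy-free rent divisions always exist [Svensson, 1983], and Gal et al. [2017] study how to choose among them. The closest work to ours is that of Peters et al. [2022]. They prove a worst-case radius guarantee for lexislack, but compare it with the distribution-based rules only experimentally. We are not aware of earlier bounds on the ratios in Table 2. Uncertain valuations have also been studied in house allocation [Aziz et al., 2024] and for indivisible goods [Dang et al., 2026, Li et al., 2026].

Up to sign, lexislack is the *max-balancing* of a weighted digraph [Schneider and Schneider, 1991], which is also used to balance slacks in chip design [Albrecht et al., 2002]. Lemma 3.2 is a known property of max-balancing. Measuring conservatism by rescaling the perturbation is standard in robust optimization [Ben-Tal et al., 2009].

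Approximating many objectives with one solution is studied by Kumar and Kleinberg [2006], Goel and Meyerson [2006], and Gupta et al. [2023]. From this literature we take the comparison of sorted vectors, truncated-sum linear programs, and the idea of averaging one solution per scale. Averaging loses a factor equal to the number of scales, which can be polynomial in $n$ here. Lemma 4.2 reduces this loss to $O(\log n)$, in a spirit similar to the gluing of scales in metric embeddings [Krauthgamer et al., 2005].

## 2 Preliminaries: Rent Division and Noise

Agents and rooms are both indexed by $[n]$, where $n\ge2$. A *profile* $v$ gives agent $i$ the value $v_{ij}$ for room $j$. An *allocation* $A=(\sigma,p)$ consists of a bijection $\sigma$ from agents to rooms and prices $p\in\mathbb R^n$ that sum to 1. Let
$$\mathsf{envy}_v(A)=\max_{i,j}\big[(v_{ij}-p_j)-(v_{i\sigma(i)}-p_{\sigma(i)})\big]\ge0 .$$
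The allocation is *envy-free* if this is 0. An assignment is *optimal* if it maximizes $\sum_i v_{i\sigma(i)}$.

We use the following standard facts [Peters et al., 2022, Theorem 2.1]. An assignment admits envy-free prices if and only if it is optimal. Prices that are envy-free with one optimal assignment are envy-free with every optimal assignment, and give each agent the same utility.

**Noise.** A *noise* is a random $n\times n$ matrix $Z$ that has a density and is distributed as $-Z$. We consider the classes
$$\mathsf{Gauss}\subset\mathsf{LogC}\subset\mathsf{IID}\subset\mathsf{Sym}$$
of noises with i.i.d. Gaussian entries (of any variance), with i.i.d. log-concave entries, with i.i.d. entries, and with no further restriction. Given $v$, write
$$\mathsf{fail}_Z(A)=\Pr[\mathsf{envy}_{v+Z}(A)>0],\qquad \mathsf{Envy}_Z(A)=\mathbb E[\mathsf{envy}_{v+Z}(A)] .$$

**Definition 2.1.** A *rule* $f$ maps each profile to an allocation. It is *$\alpha$-competitive for the EF rate* on a class $\mathcal C$ if
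$$\mathsf{fail}_{Z/\alpha}(f(v))\le\mathsf{fail}_Z(B)$$
for all $v$, all $Z\in\mathcal C$, and all allocations $B$ with $\mathsf{fail}_Z(B)\le\frac14$. It is *$\alpha$-competitive for expected envy* if $\mathsf{Envy}_{Z/\alpha}(f(v))\le\mathsf{Envy}_Z(B)$ for all $v$, all $Z\in\mathcal C$, and all $B$. Its *ratio* is the infimum of such $\alpha$.

**Lemma 2.2.** *(a) If $\mathsf{fail}_Z(B)<\frac12$, then under $v$ every agent strictly prefers her room in $B$ to all others, and $B$ uses the unique optimal assignment. (b) $\mathsf{Envy}_Z(B)\ge\mathsf{envy}_v(B)$.*

*Proof.* (a) The difference of two entries of $Z$ is positive with probability $\frac12$, which forces strict preferences. Summing them shows that every other assignment has lower welfare. (b) Envy is convex in the profile, so $2\,\mathsf{envy}_v\le\mathsf{envy}_{v+Z}+\mathsf{envy}_{v-Z}$. Take expectations. ∎

**Slacks.** We label the rooms so that the identity assignment is optimal. Let $P$ be the polytope of envy-free prices, and let $E$ be the set of *arcs* $(i,j)$ with $i\ne j$. Define
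$$\Delta_{ij}(p)=(v_{ii}-p_i)-(v_{ij}-p_j),\qquad X_{ij}=Z_{ij}-Z_{ii}.$$
The sum of the slacks $\Delta_e(p)$ around a directed cycle does not depend on $p$.

For $a\in[0,\infty]^E$, let $\phi(a)=\Pr[X_e>a_e\text{ for some }e]$. For $p\in P$ and $A=(\mathrm{id},p)$ we have
$$\mathsf{fail}_{Z/\alpha}(A)=\phi(\alpha\Delta(p)),\qquad \mathsf{Envy}_{Z/\alpha}(A)=\tfrac1\alpha\,\mathbb E\max_e\,(X_e-\alpha\Delta_e(p))_+ . \tag{1}$$
Both quantities are non-increasing in $\alpha$. By Lemma 2.2(a), a *competitor* for the EF rate is described by a slack vector $a=\Delta(q)>0$ with $q\in P$ and $\delta:=\phi(a)\le\frac14$.

**Log-concave tails.** For i.i.d. noise, let $X$ be distributed as $X_{12}$. For $x\ge0$, put
$$T(x)=2\Pr[X>x],\qquad H(x)=\mathbb E(X-x)_+=\tfrac12\int_x^\infty T .$$
If $Z\in\mathsf{LogC}$, then $X$ has a symmetric log-concave density and a log-concave tail function [Prékopa, 1973]. Hence $T$ is convex and log-concave, with $T(0)=1$. It follows that
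$$T(x+y)\le T(x)T(y),\qquad H(x+y)\le H(x)T(y)\qquad(x,y\ge0). \tag{2}$$

**Lemma 2.3.** *Let $Z\in\mathsf{LogC}$ and $\delta=\phi(a)\le\frac14$. Then $T(a_e)\le2\delta$ for all $e$, and*
$$\sum_eT(2a_e)\le12\delta,\qquad\sum_eT(7a_e)\le\delta/2 .$$

*Proof.* The first claim is immediate. Let $\Psi=\sum_{(i,j)\in E}\Pr[Z_{ij}>a_{ij}]$. With probability at least $1-\exp(-\Psi)$, some off-diagonal entry $Z_{ij}$ exceeds $a_{ij}$. Given all off-diagonal entries, the corresponding $Z_{ii}$ is negative with probability $\frac12$. So $1-\exp(-\Psi)\le2\delta\le\frac12$, which gives $\Psi\le3\delta$.

Since $T(2x)\le4\Pr[Z_{12}>x]$, the second claim follows. The third follows from $T(7a_e)\le T(2a_e)T(a_e)^5\le T(2a_e)/32$. ∎

**Rings.** All our lower bounds use the following profiles. Take disjoint groups $G_1,\dots,G_m\subseteq[n]$, indexed cyclically, a *margin* $\kappa\in\{0,1\}$, and a large number $M$. The arcs in $G_k\times G_{k+1}$ are *ring arcs* and form *layer* $k$. Set $v_{ii}=M+\kappa$ for all $i\in[n]$, set $v_{ij}=M$ on ring arcs, and set all other values to 0.

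Equal prices are envy-free with the identity assignment, which is the only optimal assignment if $\kappa=1$. A ring arc $(i,j)$ has slack $\kappa+p_j-p_i$. Therefore:

- **(R1)** A cycle that visits one member of each group, in order, has total slack $m\kappa$.
- **(R2)** For any reals $d_1,\dots,d_m$ with sum $m\kappa$, some price vector gives slack $d_k$ to every arc of layer $k$, for all $k$.

For each $n$, our asymptotic lower bounds use finitely many competing price vectors and integrable noises, none of which depend on $M$. We take $M$ so large that the non-ring arcs add at most $1/n$ to the failure probability and the expected envy of each competitor.

## 3 The Lexislack Rule under Noise

Lexislack selects an envy-free allocation that maximizes the smallest slack, then the second smallest, and so on. It runs in polynomial time [Peters et al., 2022, Theorem 3.3]. We take its assignment to be the identity, write $p^{\mathrm{lex}}$ for its prices, and let $\ell=\Delta(p^{\mathrm{lex}})$. Put
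$$\beta_{\mathsf{Gauss}}=\sqrt{\frac{\log n}{\log\log n}},\qquad\beta_{\mathsf{LogC}}=\frac{\log n}{\log\log n},\qquad\beta_{\mathsf{IID}}=\beta_{\mathsf{Sym}}=n .$$

**Theorem 3.1.** *On each of the four classes $\mathcal C$, lexislack has ratio $\Theta(\beta_{\mathcal C})$ for the EF rate. It is $n$-competitive on $\mathsf{Sym}$.*

### 3.1 Upper Bounds

**Lemma 3.2.** *Every arc $e$ lies on a simple directed cycle $C_e$ such that $\ell_f\le\ell_e$ for all $f\in C_e$. Consequently, every price vector $q$ satisfies*
$$\sum_{f\in C_e}\Delta_f(q)\le|C_e|\,\ell_e . \tag{3}$$

*Proof.* Let $e=(i,j)$, and consider the set of indices reachable from $j$ along arcs of slack at most $\ell_e$. Suppose it does not contain $i$. Raise the prices in this set slightly, and subtract a constant from all prices to restore their sum. The slack of $e$ increases. Only arcs leaving the set lose slack, and they stay above $\ell_e$. This is a lexicographic improvement, a contradiction. ∎

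In particular,
$$\Delta(q)\le n\ell\quad\text{for all }q\in P. \tag{4}$$
By (1), lexislack is $n$-competitive on $\mathsf{Sym}$.

Now let $Z\in\mathsf{LogC}$. For $k\ge2$, define $x_k$ by $T(x_k)=1/k$, and set
$$L=1+\lceil(\ln n)^{1/3}\rceil,\qquad\rho=x_{n^2}/x_L,\qquad\alpha=84L+40\rho. \tag{5}$$
By (2), $\rho\le\lceil2\ln n/\ln L\rceil$. For Gaussian noise, $x_k$ is $\Theta(\sqrt{\log k})$ standard deviations, so $\rho=O(\sqrt{\log n/\log L})$. In both cases $\alpha=O(\beta_{\mathcal C})$, uniformly over the class.

Call $e$ *short* if $|C_e|\le12L$, and *long* otherwise. Fix a competitor $a$ with $\delta=\phi(a)$.

For a short arc, (3) gives $\alpha\ell_e\ge7a_e$. By Lemma 2.3, the short arcs contribute at most $\delta/2$ to $\sum_eT(\alpha\ell_e)$.

For a long arc, (3), the convexity of $T$, and Lemma 2.3 give
$$T(2\ell_e)\le\frac1{|C_e|}\sum_{f\in C_e}T(2a_f)\le\frac\delta L .$$
Thus $2\ell_e\ge x_L$, and so $\alpha\ell_e\ge2\ell_e+x_{n^2}$. By (2), $T(\alpha\ell_e)\le\delta/n^2$.

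A union bound now gives $\phi(\alpha\ell)\le\frac12\sum_eT(\alpha\ell_e)\le\delta$. This proves the upper bounds in Theorem 3.1.

### 3.2 Lower Bounds

Let $G_1,G_2$ be disjoint sets of size $g=\lfloor n/3\rfloor$, and let $X^*=\max_{e\in G_1\times G_2}X_e$. Part (b) of the next lemma will be needed in Section 5.

**Lemma 3.3.** *For $\mathcal C\in\{\mathsf{Gauss},\mathsf{LogC},\mathsf{IID}\}$ and large $n$, there are a positive integer $N\le n/4$ and a number $\beta=\Omega(\beta_{\mathcal C})$ such that:*

*(a) some integrable $Z\in\mathcal C$ has $N\,T(\frac12)+n^2\,T(\frac N6)=o(1)$ and $\Pr[X^*>\beta]=1-o(1)$;*

*(b) some integrable $Z\in\mathcal C$ has $N\,H(\frac12)+n^2H(\frac N6)=O(1)$ and $\Pr[X^*>\beta]=\Omega(1)$.*

*Proof.* For the first two classes, let $N=\lceil\ln n\rceil$.

- For $\mathsf{Gauss}$, let $X$ have variance $1/(16\ln N)$, and let $\beta=\frac14\sqrt{\ln n/\ln N}$.
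- For $\mathsf{LogC}$, take Laplace entries with $\Pr[Z_{12}>x]=\frac12N^{-8x}$ for $x\ge0$, and let $\beta=\ln n/(16\ln N)$.

In both cases $\Pr[X>x]\le N^{-4x}$ for $x\ge\frac12$, which gives the bounds on $T$ and $H$. Also $\Pr[X>\beta]\ge n^{-1/2-o(1)}$. Arcs leaving different agents are independent, so $X^*>\beta$ with probability $1-o(1)$.

For $\mathsf{IID}$, let $N=\lfloor n/4\rfloor$ and $\beta=N/48$. Draw each entry uniformly from $[-\frac N{12},\frac N{12}]$ with probability $\eta$, and uniformly from $[-\frac14,\frac14]$ otherwise. Then
$$T(\tfrac N6)=H(\tfrac N6)=0,\qquad T(\tfrac12)\le4\eta,\qquad H(\tfrac12)\le\eta N/3.$$
With probability at least $1-\exp(-\eta g^2/4)-n\eta$, some entry in $G_1\times G_2$ exceeds $N/24$ while all diagonal entries are at most $\frac14$. In that event $X^*>\beta$. Take $\eta=n^{-3/2}$ for (a) and $\eta=n^{-2}$ for (b). ∎

Form a ring from $G_1$, $G_2$, and $N+1$ singletons. Three layers touch a large group, and the other $N$ layers are single arcs. By (R2), there are prices $q$ with
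$$\text{slack }\kappa+\tfrac N6\text{ on the three large layers and slack }\kappa-\tfrac12\text{ on the others.} \tag{6}$$

Take $\kappa=1$ and the noise of Lemma 3.3(a). A union bound gives $\mathsf{fail}_Z(\mathrm{id},q)=o(1)$. Equal prices have minimum slack 1, so by (R1) lexislack gives every ring arc slack exactly 1. For $\alpha\le\beta$, it therefore fails under $Z/\alpha$ with probability at least $\Pr[X^*>\beta]=1-o(1)$. This completes the proof of Theorem 3.1.

## 4 Optimal Rules for the Probability of Envy-Freeness

### 4.1 Upper Bounds

**Theorem 4.1.** *For the EF rate, the following rules exist.*

*(a) A rule that is $O(\log n)$-competitive on $\mathsf{IID}$.*

*(b) For each $\varepsilon\in(0,1]$, a polynomial-time rule $f$ such that $\mathsf{fail}_{Z/\alpha}(f(v))\le(1+\varepsilon)\,\mathsf{fail}_Z(B)$ whenever $Z\in\mathsf{IID}$ and $\mathsf{fail}_Z(B)\le\frac14$, where $\alpha=O(\varepsilon^{-1}\log n)$.*

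*(c) A polynomial-time rule that is $O(\log\log n)$-competitive on $\mathsf{LogC}$.*

*(d) A rule that is $14$-competitive on $\mathsf{Gauss}$.*

For each scale $t$, we will find prices that give many arcs a slack of about $t$. Our first lemma merges these price vectors.

**Lemma 4.2.** *Let $J=4+\lceil2\log_2n\rceil$ and $\Lambda=8J$. Suppose we are given $q^t\in P$ for every $t\in\{2^k:k\in\mathbb Z\}$. Then there is $p\in P$ such that, for all $e$ and $t$,*
$$\Delta_e(q^t)\ge t\ \Longrightarrow\ \Delta_e(p)\ge t/\Lambda .$$
*It can be computed in polynomial time from $v$ and $O(n^2\log n)$ of the vectors $q^t$.*

*Proof.* Call $t$ *relevant* if $\ell_e<t\le n\ell_e$ for some $e$. There are $O(n^2\log n)$ relevant scales. For $x\in\mathbb R^n$ and $e=(i,j)$, write $\partial_ex=x_j-x_i$, so that $\Delta_e(p^{\mathrm{lex}}+x)=\ell_e+\partial_ex$.

For each relevant $t$, sort the coordinates of $x^t=q^t-p^{\mathrm{lex}}$ and modify the gaps between consecutive coordinates. Gaps smaller than $t/(4n)$ become 0, gaps larger than $t$ become $t$, and the others are kept. Let $y^t$ be the vector with the same coordinate order, the modified gaps, and sum 0. Since $\partial_ex^t\ge-\ell_e$, it has three properties.

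1. We have $\partial_ey^t\ge-\min\{\ell_e,nt\}$, because no gap grows and every new gap is at most $t$.
2. If $t>4n\ell_e$, then $\partial_ey^t\ge0$. Indeed, if $\partial_ex^t<0$, then all gaps between the endpoints of $e$ are erased.
3. If $\partial_ex^t\ge t/2$, then $\partial_ey^t\ge t/4$. Either some gap between the endpoints is at least $t$, or these gaps lose at most $t/4$ in total.

Fix $e$, and add up the negative values among the $\partial_ey^t$. The scales $t\le\ell_e/n$ contribute at least $-2\ell_e$, by a geometric series. At most $J-2$ scales satisfy $\ell_e/n<t\le4n\ell_e$, and each contributes at least $-\ell_e$. Larger scales contribute nothing. The total is therefore at least $-J\ell_e$.

Let $p=p^{\mathrm{lex}}+\frac1{2J}\sum_ty^t$, summing over the relevant scales. Then
$$\Delta_e(p)\ge\frac{\ell_e}2+\frac1{2J}\sum_t(\partial_ey^t)_+ ,$$
so $p\in P$. Suppose $\Delta_e(q^t)\ge t$. If $\ell_e\ge t/2$, then $\Delta_e(p)\ge t/4$. Otherwise $t$ is relevant by (4), and $\partial_ex^t\ge t/2$. Property 3 then gives $\Delta_e(p)\ge t/(8J)$. ∎

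The second lemma turns counts of arcs into probabilities. Some care is needed, because all arcs leaving an agent share the noise on her own room. For $a,b\in[0,\infty]^E$ and $t>0$, define
$$N^+(t)=|\{e:a_e<t,\ b_e\ge2t\}|,\qquad N^-(t)=|\{e:a_e\ge t,\ b_e<2t\}| .$$

**Lemma 4.3.** *Let $Z\in\mathsf{IID}$ and $\phi(a)\le\frac14$.*

*(a) If $N^+(t)\ge56\,N^-(t)$ for all $t>0$, then $\phi(b)\le\phi(a)$.*

*(b) If $N^-(t)\le\gamma\,|\{e:a_e<t\}|$ for all $t>0$, then $\phi(b)\le(1+56\gamma)\,\phi(a)$.*

*Proof.* Write $X=Y'-Y$, where $Y$ and $Y'$ are independent copies of an entry. Choose $\theta>0$ with $\Pr[Y<-\theta]=\frac13$, so that $\Pr[-\theta\le Y\le0]=\frac16$. Define measures on $(0,\infty)$ by
$$\mu_1(I)=\Pr[Y\ge-\theta,\ X\in I],\qquad\mu_2(I)=\Pr[Y'>\theta,\ Y'\in I],\qquad\mu=\mu_1+\mu_2 .$$
Let $c$ be the coordinatewise maximum of $a$ and $b$. We claim that
$$\phi(b)-\phi(c)\le2\int N^-\,d\mu,\qquad\int N^+\,d\mu\le28\,\big(\phi(a)-\phi(c)\big). \tag{7}$$

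For the first inequality, start from $\phi(b)-\phi(c)\le\sum_e\Pr[b_e<X\le a_e]$ and cover the probability space by three events.

- The event $Y\ge-\theta$ contributes at most $\int N^-d\mu_1$.
- The event $Y'\le\theta$ contributes the same amount, since the map $(Y,Y')\mapsto(-Y',-Y)$ preserves both $X$ and the joint distribution.
- Otherwise, both $Y'$ and $-Y$ exceed $\theta$. Their maximum $t$ satisfies $t\le X\le2t$, so $b_e<X\le a_e$ implies that $e$ is counted in $N^-(t)$. This event contributes at most $2\int N^-d\mu_2$.

For the second inequality, associate with each arc $e=(i,j)$ the event
$$F_e=\{Z_{ii}\ge-\theta,\ \ a_e<X_e\le c_e,\ \ X_f\le a_f\text{ for all }f\ne e\}.$$
These events are disjoint, and on each of them $a$ fails while $c$ does not.

Let $h(y)$ be the probability that $X_f\le a_f$ for all $f\ne e$, given $Z_{ii}=y$. These inequalities do not involve $Z_{ij}$. The function $h$ is non-decreasing and $\mathbb E\,h(Y)\ge\frac34$. Hence $\frac13(1-h(-\theta))\le\frac14$, that is, $h(-\theta)\ge\frac14$. It follows that
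$$\phi(a)-\phi(c)\ge\sum_e\Pr[F_e]\ge\frac14\sum_e\Pr[Y\ge-\theta,\ a_e<X\le c_e].$$
The last sum is at least $\int N^+d\mu_1$. It is also at least $\frac16\int N^+d\mu_2$, because $-\theta\le Y\le0$ and $Y'=t>\theta$ imply $t\le X\le2t$. As $4+24=28$, this proves (7).

Part (a) follows directly from (7). For (b), the second inequality in (7), applied with the all-infinite vector in place of $b$, gives $\int|\{e:a_e<t\}|\,d\mu(t)\le28\,\phi(a)$. Combine this with the first inequality and $\phi(c)\le\phi(a)$. ∎

*Proof of Theorem 4.1.* Call $S\subseteq E$ *$u$-attainable* if some $q\in P$, its *witness*, has $\Delta_e(q)\ge u$ for all $e\in S$. Throughout, $a$ is a competitor and $\delta=\phi(a)$.

(a) For each power of two $u$, greedily choose 64 $u$-attainable sets, each covering as many new arcs as possible. Let $U_u$ be their union.

Let $S$ be $u$-attainable and $z=|S\setminus U_u|$. The first chosen set has at least $|S|$ arcs, and each later one adds at least $z$. So $|U_u|\ge|S|+63z$, while $|U_u\cap S|=|S|-z$. Hence
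$$|U_u\setminus S|\ge64\,|S\setminus U_u| . \tag{8}$$

The average of the 64 witnesses has slack at least $u/64$ on $U_u$. Use it as $q^{u/64}$ in Lemma 4.2, and output the resulting prices $p$. The vector $b=256\Lambda\,\Delta(p)$ is at least $4u$ on $U_u$, for every $u$.

Given $t>0$, choose $u$ with $u\le t<2u$. The set $S=\{e:a_e\ge t\}$ is $u$-attainable, and $b\ge2t$ on $U_u$. By (8),
$$N^+(t)\ge|U_u\setminus S|\ge64\,|S\setminus U_u|\ge64\,N^-(t).$$
Lemma 4.3(a) gives $\phi(b)\le\delta$, so the rule is $256\Lambda$-competitive.

(b) For $u>0$ and $\lambda\in(0,1)$, let $\hat q_u$ maximize $\sum_e\min\{\Delta_e(q),\lambda u\}$ over $q\in P$. This is a linear program. Now let $U_u=\{e:\Delta_e(\hat q_u)\ge\lambda u/2\}$.

Let $S$ be $u$-attainable with witness $q$, and move from $\hat q_u$ to $(1-\lambda)\hat q_u+\lambda q$. The terms of the objective indexed by $S$ reach their cap $\lambda u$, so those in $S\setminus U_u$ gain at least $\lambda u/2$. Each term outside $S$ loses at most $\lambda^2u$. By optimality,
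$$|S\setminus U_u|\le2\lambda\,|E\setminus S| . \tag{9}$$

Let $\lambda$ be the largest power of two that is at most $\varepsilon/112$. Apply Lemma 4.2 with $q^{\lambda u/2}=\hat q_u$, and put $b=(8\Lambda/\lambda)\,\Delta(p)$. Again $b\ge4u$ on $U_u$. Choosing $u$ and $S$ as in (a), we obtain $N^-(t)\le2\lambda\,|\{e:a_e<t\}|$ from (9). Lemma 4.3(b) gives $\phi(b)\le(1+\varepsilon)\delta$.

For the remaining two parts, let $s=\min_e\ell_e$. If $s=0$, there is no competitor and we output lexislack. So assume $s>0$. Since $\min_ea_e\le s$, Lemma 2.3 gives $T(s)\le2\delta\le\frac12$.

(c) Let $I=\lceil\log_2(2\log_2n+1)\rceil$ and $t^*=2^Is$. Take $\lambda=\frac12$, and output the average $p$ of $p^{\mathrm{lex}}$ and the vectors $\hat q_u$ for $u=s,2s,4s,\dots,t^*$.

The vector $b=8(I+2)\Delta(p)$ is at least $s$ everywhere, and at least $2u$ on $U_u$ for each of these $u$. Together with (9), this shows that
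$$|\{e:b_e<t\}|\le2\,|\{e:a_e<t\}|\quad\text{for all }t\le t^* .$$
Substituting $t=X/7$ and taking expectations, we get
$$\phi(7b)\le\sum_e\Pr[X>7b_e]\le\sum_eT(7a_e)+\tfrac12n^2\,T(7t^*).$$
The first term is at most $\delta/2$ by Lemma 2.3. By (2), $T(7t^*)\le T(s)^{2^I+1}\le\delta/n^2$. Hence the rule is $56(I+2)$-competitive.

(d) Let $T_0$ be the function $T$ for standard Gaussian entries. Choose $(w,p')\in[0,\infty)\times P$ to minimize $w$ subject to $\sum_eT_0(w\Delta_e(p'))\le1$. A minimizer exists because $s>0$ and $P$ is compact. Output $p=(p'+p^{\mathrm{lex}})/2$.

If the actual entries have standard deviation $\nu$, then $T(x)=T_0(x/\nu)$. By Lemma 2.3, the competitor's prices show that $w\le7/\nu$. Hence $\sum_eT(7\Delta_e(p'))\le1$. Since $14\Delta_e(p)\ge7\Delta_e(p')+s$, inequality (2) gives
$$\phi(14\Delta(p))\le\tfrac12\,T(s)\sum_eT(7\Delta_e(p'))\le\delta .\qquad∎$$

The rule in (a) also has a guarantee that does not mention noise.

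**Corollary 4.4.** *For every profile there is $p\in P$ such that, for all $k$ and all $q\in P$, the $k$th smallest slack of $q$ is at most $O(\log n)$ times that of $p$. On some profiles the factor must be at least $1+\frac12+\dots+\frac1n$, and lexislack needs a factor $n$.*

*Proof.* In part (a), $N^+(t)\ge N^-(t)$ holds for $a=\Delta(q)$ with any $q\in P$. So $|\{e:b_e\ge2t\}|\ge|\{e:a_e\ge t\}|$ for all $t>0$, which is the first claim.

For the second, take a ring of $n$ singletons with $\kappa=1$ and $M\ge2n$. Under envy-free prices, the ring arcs have the $n$ smallest slacks, and these sum to $n$. By (R2), the $k$th largest of them can be made equal to $n/k$. Summing over $k$ gives the harmonic bound. Lexislack makes all ring slacks equal to 1. ∎

### 4.2 Lower Bounds

The logarithmic factors in Theorem 4.1 are needed even to retain a small constant EF rate.

**Theorem 4.5.** *For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$, some profile has the following property. For every envy-free allocation $A$ there are $Z\in\mathsf{IID}$ and an allocation $B$ with*
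$$\mathsf{fail}_Z(B)\le\varepsilon\qquad\text{and}\qquad\mathsf{fail}_{Z/\alpha}(A)\ge1-\varepsilon\quad\text{for all }\alpha\le c\log n .$$
*The same holds with $\mathsf{LogC}$ in place of $\mathsf{IID}$ and $c\log\log n$ in place of $c\log n$.*

An allocation that is not envy-free fails with probability at least $\frac12$ under every noise. So the theorem bounds the ratio of every rule from below.

*Proof.* Take a ring with $\kappa=1$ in which singletons alternate with groups that we call *beads*. There are $K\ge2$ *levels*. Level $j\in[K]$ has $2^{K-j}$ beads of size $w_j$, and thus $n_j=2^{K-j}w_j$ agents. We fix the sizes below. The ring has $2^{K+1}-2$ layers.

*Every envy-free allocation neglects a level.* Each agent in a bead has one incoming and one outgoing ring arc. The sum of their slacks is the same for all agents of the bead, and we call it the bead's *share*. Under $A$ the shares are non-negative, and by (R1) they sum to less than $2^{K+1}$. So some level $k$ has average share at most $2^{k+1}/K$.

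Put $h=2^k/8$. At least half of the beads on level $k$ have share at most $2^{k+2}/K=32h/K$. Hence at least $n_k/2$ agents have an outgoing arc with slack at most $32h/K$.

Let the entries of $Z$ be i.i.d. copies of $h\xi$, where $\xi$ is a symmetric variable on $[-1,1]$ to be chosen. Let $\alpha\le K/64$. Under $Z/\alpha$, each of these agents is envious with probability at least $\frac12\Pr[\xi>\frac12]$, independently. Therefore
$$1-\mathsf{fail}_{Z/\alpha}(A)\le\exp\big(-\tfrac14n_k\Pr[\xi>\tfrac12]\big). \tag{10}$$

*A competitor can protect that level.* For each $j$, give both layers at each level-$j$ bead a slack of $2h\min\{1,4^{j-k}\}$. The sum over all layers is
$$2^{K-1}\sum_j2^{-|j-k|}\le3\cdot2^{K-1}\le2^{K+1}-2 .$$
By (R2), some allocation $B$ provides at least these slacks. Since $X\le2h$, no ring arc at a level $j\ge k$ fails. A union bound gives
$$\mathsf{fail}_Z(B)\le\frac1n+4\sum_{j<k}n_j\Pr[\xi>4^{j-k}]. \tag{11}$$

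*General i.i.d. noise.* Fix a large integer $R$ and let $w_j=(2R)^j$, so that $n_j=2^KR^j$. Let $\xi$ be uniform on $[-1,1]$ with probability $\sqrt R/n_k$, and uniform on $[-4^{-K},4^{-K}]$ otherwise.

Then (10) is at most $\exp(-\sqrt R/16)$, and (11) is at most $1/n+2\sqrt R/(R-1)$. Both are below $\varepsilon$ for a suitable $R=R(\varepsilon)$ and large $n$. The ring has at most $3(2R)^K$ agents, so we can take $K=\Omega(\log n)$.

*Log-concave noise.* Let $\lambda_j=K4^j$ and $w_j=2^{\lambda_j}$. Let $\xi$ have density proportional to $\exp(-\lambda_k|x|)$ on $[-1,1]$. Then
$$\Pr[\xi>\tfrac12]\ge\tfrac14\exp(-\lambda_k/2),\qquad\Pr[\xi>4^{j-k}]\le\tfrac12\exp(-\lambda_j).$$
Since every $\lambda_j\ge4K$, the bounds (10) and (11) are at most
$$\exp\big(-\tfrac1{16}(2/\sqrt{\mathrm e})^{4K}\big)\qquad\text{and}\qquad\tfrac1n+2\,(32/\mathrm e^4)^K ,$$
respectively. The ring has at most $2^K(1+2^{K4^K})$ agents, so we can take $K=\Omega(\log\log n)$. Both bounds then tend to 0. ∎

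If the entries need not be identically distributed, lexislack is exactly optimal.

**Proposition 4.6.** *No rule is $\alpha$-competitive for the EF rate on $\mathsf{Sym}$ with $\alpha<n$. This holds even for independent Gaussian entries with unequal variances.*

*Proof.* Take a ring of $n$ singletons with $\kappa=1$ and $M\ge2n$. A competitive rule must return an envy-free allocation here, and by (R1) it gives some ring arc $(i,j)$ slack at most 1. Choose $d$ with $\max\{1,\alpha\}<d<n$. By (R2), some $B$ gives this arc slack $d$ and all other arcs positive slack.

Let $Z_{ij}$ be standard Gaussian, and let the variances of all other entries tend to 0. Then $\mathsf{fail}_Z(B)$ tends to $\Pr[Z_{ij}>d]<\frac14$. Under $Z/\alpha$, the rule fails with probability at least $\Pr[Z_{ij}>\alpha]-o(1)$, which is eventually larger. ∎

## 5 Optimal Rules for Expected Envy

For expected envy, the competing allocation may accept some envy under the reported valuations, and it may use a non-optimal assignment. Lexislack keeps its guarantees against these competitors, and now no rule does substantially better.

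**Theorem 5.1.** *On each of the four classes $\mathcal C$, lexislack is $O(\beta_{\mathcal C})$-competitive for expected envy, and every rule has ratio $\Omega(\beta_{\mathcal C})$. On $\mathsf{Sym}$, lexislack is $(2n+4)$-competitive.*

### 5.1 Upper Bounds

Fix $B=(\tau,q)$ with $\varepsilon:=\mathsf{Envy}_Z(B)<\infty$. Define the *regrets*
$$r_{ij}=\max_k(v_{ik}-q_k)-(v_{ij}-q_j)\ge0 .$$
Then $\Delta_{ij}(q)=r_{ij}-r_{ii}$, and $r_{i\tau(i)}\le\varepsilon$ by Lemma 2.2(b). Let $D=\{i:\tau(i)\ne i\}$. Since the identity is optimal,
$$\sum_{i\in D}r_{ii}\le\sum_{i\in D}r_{i\tau(i)}\le|D|\,\varepsilon .$$
Let $R_e$ be the sum of $r_{ii}$ over the vertices of $C_e$. Using (3), we obtain
$$R_e\le\min\{n,\,|C_e|+|D|\}\,\varepsilon,\qquad\sum_{f\in C_e}r_f\le|C_e|\,\ell_e+R_e . \tag{12}$$

Let $W=\max\{\mathsf{envy}_{v+Z}(B),\mathsf{envy}_{v-Z}(B)\}$. By symmetry, $\mathbb EW\le2\varepsilon$. By the definition of envy, $|Z_{ij}-Z_{i\tau(i)}|\le r_{ij}+W$ for all $i,j$. Hence every arc $e=(i,j)$ satisfies
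$$X_e\le r_{ij}+r_{ii}+2W\le|C_e|\,\ell_e+2R_e+2W . \tag{13}$$
For $\alpha\ge n$, this gives $\mathbb E\max_e(X_e-\alpha\ell_e)_+\le(2n+4)\varepsilon$. By (1), lexislack is $(2n+4)$-competitive on $\mathsf{Sym}$.

Now let $Z\in\mathsf{LogC}$. Take $L,\rho,\alpha$ from (5), and put $y=x_{n^2}=\rho x_L$. We must show that $\mathbb E\max_e(X_e-\alpha\ell_e)_+\le\alpha\varepsilon$.

*Case 1: $\varepsilon\ge x_L/20$.* By (2), $H(0)\le y/2+H(y)\le y/2+H(0)/n^2$, so $H(0)\le y$. Therefore
$$\mathbb E\max_e(X_e)_+\le y+n^2H(y)\le2y\le40\rho\varepsilon\le\alpha\varepsilon .$$

*Case 2: $\varepsilon<x_L/20$.* Suppose that $L$ distinct agents $i$ each have a room $j\ne\tau(i)$ with $r_{ij}\le x$. Then the envy of $B$ is at least the maximum of $L$ independent copies of $(X-x)_+$. Some copy of $X$ exceeds $x_L$ with probability $1-(1-\frac1{2L})^L>\frac13$. Consequently,
$$H(x)\le\varepsilon\qquad\text{and}\qquad x\ge x_L-3\varepsilon . \tag{14}$$

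If $|D|\ge2L$, then at least $L$ agents in $D$ have $r_{ii}\le2\varepsilon$, and (14) gives the contradiction $5\varepsilon\ge x_L$. So $|D|<2L$.

For a short arc, (12) and (13) now give $X_e-\alpha\ell_e\le28L\varepsilon+2W$.

For a long arc, (12) shows that the arcs of $C_e$ have average regret at most $\ell_e+2\varepsilon$. At least $6L$ of them therefore have regret at most $x=2\ell_e+4\varepsilon$. They leave distinct agents, and fewer than $2L$ of them have the form $(i,\tau(i))$. So (14) applies.

It gives $2\ell_e\ge x_L-7\varepsilon$, whence $\ell_e\ge x_L/4\ge5\varepsilon$. Thus $x+y\le(3+4\rho)\ell_e\le\alpha\ell_e$, and (2) and (14) yield $H(\alpha\ell_e)\le\varepsilon/n^2$.

Taking the maximum over short arcs and summing over long arcs, we conclude that
$$\mathbb E\max_e(X_e-\alpha\ell_e)_+\le28L\varepsilon+4\varepsilon+\varepsilon\le\alpha\varepsilon .$$

### 5.2 Lower Bounds

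A competitive rule must return an envy-free allocation. To see this, compare it with an envy-free $B$ under Gaussian noise of vanishing variance, and apply Lemma 2.2(b).

Take the ring of Section 3.2, now with margin $\kappa=0$, and the noise of Lemma 3.3(b). The prices $q$ in (6) accept envy $\frac12$ on the single arcs in order to protect the large layers. Since $(X+\frac12)_+\le1+(X-\frac12)_+$,
$$\mathsf{Envy}_Z(\mathrm{id},q)\le1+N\,H(\tfrac12)+n^2H(\tfrac N6)+\tfrac1n=O(1).$$

Now let $A$ be any envy-free allocation. Its prices are also envy-free with the identity assignment, and give the same utilities. By (R1), all ring arcs have slack 0. So in $A$, each agent of $G_1$ is indifferent between her own room and at least $g$ other rooms. As the entries of $Z$ are i.i.d.,
$$\mathsf{Envy}_{Z/\alpha}(A)\ge\tfrac1\alpha\,\mathbb E(X^*)_+=\Omega(\beta_{\mathcal C}/\alpha).$$
Hence $\alpha=\Omega(\beta_{\mathcal C})$. The bound for $\mathsf{Sym}$ follows from the one for $\mathsf{IID}$. This completes the proof of Theorem 5.1.

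**Corollary 5.2.** *A single rule attains the optimal ratio, up to a constant factor, on all four classes and for both objectives.*

*Proof.* Average the prices of lexislack and of the rules in Theorem 4.1(a), (c), and (d). Every slack is at least a quarter of its value under each of the four rules. By (1), each guarantee is preserved with $4\alpha$ in place of $\alpha$. ∎

## 6 Future Directions

The greedy steps in Theorem 4.1(a) are integer programs. We do not know whether its exact guarantee can be achieved in polynomial time, without the factor $1+\varepsilon$ of part (b).

Our upper bounds assume additive symmetric noise and, for the EF rate, a competitor with rate at least $3/4$. The experiments of Peters et al. [2022] use multiplicative noise. For a fixed profile with positive values, their models belong to $\mathsf{Sym}$, so the bounds $n$ and $2n+4$ for lexislack apply. The best ratios for multiplicative noise remain open, as do those for asymmetric noise and for lower EF rates.

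Finally, Lemma 4.2 uses only the fact that envy-freeness is a system of difference constraints. It may also be useful for other such systems that must tolerate errors of unknown size, as in clock scheduling.
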